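\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbb{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

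\begin{document}
\title{A Square-Root Law for Optimal Investment\\ with Costly Expert Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a power utility investor who cannot observe the Markov chain driving
the drift of a stock, but may buy noisy expert opinions at times and quality
levels of her choice. For risk aversion in $(0,1)$, bounded portfolio weights and
pairwise distinct drifts, we solve this problem to leading order as the initial
wealth $w$ tends to infinity. The certainty equivalent loss relative to an
investor who observes the chain is $(C+o(1))\sqrt w$. We construct strategies
attaining this loss and show that, for all such strategies, fees account for
half of its leading term. The constant $C$ is expressed through the long-run cost
of an inspection problem without prices. For $N$ regimes, a convex design problem
for the quality levels determines this cost up to a factor of order
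$\sqrt{\log N}$. For two regimes, one quality level and a positive noise density,
we compute it exactly. Finally, if $C>0$ and fees are at least proportional to the
relative entropy of an opinion, the best deterministic purchase schedule incurs a
loss of the larger order $\sqrt{w\log w}$.
\end{abstract}

\section{Introduction}

Expected returns are hard to estimate from prices, and a large literature treats
them as a hidden process which the investor has to filter. For a drift modulated
by a finite-state Markov chain, see for instance \cite{RB,SH}. Expert opinions
enter such models as additional noisy observations of the drift. They usually
arrive for free and at exogenous times \cite{FGW,SWW17}, and high-frequency limits
are obtained by prescribing how fast they arrive \cite{SWW17,SWW21}.

Knochenhauer, Merkel and Zhang \cite{KMZ} made the flow of opinions a decision of
the investor. At any time $t$, and repeatedly if she wishes, she may pay a fee
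$K(t,q)$ to observe
\[
  Z=q\mu_{Y_t}+(1-q)\cN ,
\]
where $Y$ is the hidden chain, $\mu_{Y_t}$ the drift, $\cN$ independent noise, and
$q$ a quality level of her choice. They characterize the value function as the
viscosity solution of a degenerate quasi-variational inequality and construct
optimal strategies, assuming that a certain feedback equation has a unique strong
solution. This leaves open the economic questions behind the model. How much should
be spent on advice, when, and on which quality? How much is lost because advice is
neither free nor exact?

We answer these questions for large initial wealth $w$ or, equivalently by scaling,
for small fees. Our only addition to the assumptions of \cite{KMZ} is that
different regimes have different drifts. We identify the constant $C$ for which
the certainty equivalent loss relative to observing $Y$ is $(C+o(1))\sqrt w$.
Moreover, every asymptotically optimal family of strategies pays fees at the rate
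\begin{equation}\label{eq:intro}
  \tfrac12\,\Lambda_{Y_t}(t)\sqrt{W_t},
\end{equation}
in expectation and after integration against test functions. Here $W$ is the wealth
process and $\Lambda_i(t)$ is the minimal long-run cost of watching for a departure
from regime $i$. Neither the existence of an optimal strategy nor any regularity of
the value function is used.

The closest earlier work is the theory of dynamic sampling. Assaf \cite{A97}
solves the problem of estimating a symmetric two-state chain in Gaussian white
noise with a controlled sampling rate. He finds that the gain over sampling at a
constant rate can be unbounded; the error at a constant rate carries a logarithmic
factor \cite{KZ}. The idea of monitoring by repeated instantaneous sequential tests,
and the fact that this keeps the delay bounded while false alarms become rare,
come from change detection \cite{AR,APRY}; see also \cite{A88,DS}. Barilla
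\cite{Ba} studies a binary changing state with a fixed and a posterior separable
information cost, including the limit in which the fixed part vanishes.
Square-root rules are classical for error-free inspections \cite{Ke}, whereas the
demand for noisy observations of a static state is logarithmic in the inverse price
\cite{MS}. The reduction to a local ergodic problem is familiar from small
transaction costs \cite{AMS,CRT}. Our contribution is the sharp asymptotic solution
of the investment problem itself, with any number of regimes, an arbitrary noise
density, a choice of quality, informative prices, and fees paid out of wealth.

Section~\ref{sec:model} introduces the model and splits the utility loss into
misallocation and fees. Section~\ref{sec:inspection} studies the inspection problem
defining $\Lambda_i$. We do not have a closed formula for $\Lambda_i$ in general.
We approximate it by finite-horizon problems with an explicit error, and we show
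that a convex program involving only fees and Hellinger distances determines it up
to a factor of order $\sqrt{\log N}$. This program indicates which quality levels
to combine. An exact formula is given for two regimes, one quality level and a
positive noise density. Section~\ref{sec:lower} bounds the loss of arbitrary
strategies from below. Section~\ref{sec:optimal} constructs matching strategies and
proves the main result, Theorem~\ref{th:main}. It also shows that deterministic
schedules lose an additional factor $\sqrt{\log w}$, provided that $C>0$ and fees
dominate a multiple of relative entropy.

The main difficulty is that the two parts of the loss arise on different events.
In a period of length $w^{-1/2}$, almost all fees are paid on the likely event that
the regime stays the same. The misallocation comes from the unlikely event that it
changes, which weak convergence of the filter does not see. We therefore avoid the
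filter. For the lower bound, we extract an alarm time from an arbitrary portfolio
process and compare the laws with and without a change. For the upper bound, we
join finite-horizon rules by sequential tests whose cost is only logarithmic in the
horizon.

\section{Formulation of the Problem and Decomposition of the Loss}\label{sec:model}

Fix $T>0$ and $E=\{1,\dots,N\}$ with $N\ge2$. Let $Y$ be a c\`adl\`ag Markov chain on
$E$ with generator $(\lambda_{ij})$ and initial distribution $p$, let $B$ be a
Brownian motion, and let $(\cN_n)_{n\ge1}$ be i.i.d.\ with density $\phi$. These
three objects are independent. We write $\F=(\cF_t)$ for the augmented filtration
of $(Y,B)$, with all $\cN_n$ included in $\cF_0$. The interest rate is zero and the
stock satisfies
\[
  \rd S_t=S_t\bigl[\mu_{Y_t}\rd t+\sigma\rd B_t\bigr],\qquad \sigma>0 .
\]
Quality levels belong to a set $\cQ\subset[0,1)$. If the $n$-th opinion is bought at
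time $\tau_n$ with quality $q_n$, it equals $Z_n=q_n\mu_{Y_{\tau_n}}+(1-q_n)\cN_n$
and costs $K_n:=K(\tau_n,q_n)$. Thus an opinion of quality $q$ has, in regime $i$,
the density
\[
  f_i^q(z):=\frac1{1-q}\,\phi\Bigl(\frac{z-q\mu_i}{1-q}\Bigr).
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The drifts $\mu_1,\dots,\mu_N$ are pairwise distinct and $\cQ$ contains some
$q_0>0$. The fee $K:[0,T]\times\cQ\to(0,\infty)$ is continuous, bounded away from
zero, and has compact sublevel sets.
\end{assumption}

The conditions on $\cQ$ and $K$ hold in \cite{KMZ}, where $\cQ=[0,1)$. They also allow
finite sets of quality levels. Let $\Pi$ be a compact interval containing zero.

\begin{definition}
A strategy $u=(\pi,\tau,q)$ consists of purchase times $\tau_1\le\tau_2\le\dots$ in
$[0,T]\cup\{\infty\}$, quality levels $q_n\in\cQ$, and a $\Pi$-valued portfolio weight
$\pi$. For the information generated by $S$ and the first $n-1$ opinions, $\tau_n$ is
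a stopping time and $q_n$ is known at $\tau_n$. The process $\pi$ is progressively
measurable for the information generated by $S$ and the opinions bought so far.
\end{definition}

As usual, we regard strategies as non-anticipative Borel functionals of the
observations. Let $X$ solve $\rd X_t=\pi_tX_t\,\rd S_t/S_t$ with $X_0=1$. For initial
wealth $w>0$, the wealth process is
\begin{equation}\label{eq:wealth}
  W_t=X_t\Bigl(w-\sum_{\tau_n\le t}\frac{K_n}{X_{\tau_n}}\Bigr).
\end{equation}
We write $u\in\cA(w)$ if $W\ge0$, which forces the number of purchases to be finite.
The wealth just before the $n$-th purchase is $W^{(n)}$, and sums over $n$ extend
over $\tau_n\le T$. For a risk aversion $\alpha\in(0,1)$, set
\[
  \gamma:=1-\alpha,\qquad U(w):=\frac{w^\gamma}{\gamma},\qquad
  V(w):=\sup_{u\in\cA(w)}\E[U(W_T)].
\]

From now on $C$ denotes a constant which may change from line to line. We use two
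elementary facts repeatedly. First, since $\Pi$ is bounded, for each $r\in\R$ and
uniformly in $\pi$,
\begin{equation}\label{eq:moments}
  \E\Bigl[\sup_{t\le T}X_t^r\Bigr]\le C_r,\qquad
  \E\bigl[(X_s/X_t)^r\,\big|\,\cF_t\vee\sigma(Y)\bigr]\le e^{C_r(s-t)},\quad t\le s\le T .
\end{equation}
Second, let $\cG_t$ be generated by $(Y,B)$ on $[0,t]$ and by the noise in the opinions
bought up to and including time $t$. The decision to buy the $n$-th opinion does
not involve $\cN_n,\cN_{n+1},\dots$ Hence, given $\cG_t$, the unused noise variables are
again i.i.d.\ with density $\phi$ and independent of the future of $(Y,B)$.

We compare $V$ with the value for an investor who observes $Y$; cf.\ \cite{BR}. Let
$g_i$ be the maximum and $\hat\pi_i$ the maximizer of
$\pi\mu_i-\frac12\alpha\sigma^2\pi^2$ over $\Pi$. Define
\begin{equation}\label{eq:ell}
  \ell(\pi,i):=g_i-\pi\mu_i+\tfrac12\alpha\sigma^2\pi^2
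  \ \ge\ \tfrac12\alpha\sigma^2(\pi-\hat\pi_i)^2,\qquad \pi\in\Pi,
\end{equation}
and $\ell_{ij}:=\ell(\hat\pi_i,j)$. Let $h$ be the strictly positive solution of
\[
  h_i'+\sum_j\lambda_{ij}h_j+\gamma g_ih_i=0,\qquad h_i(T)=1,
\]
and put $\bar h:=\sum_ip_ih_i(0)$. We write $X^*$ for the process $X$ belonging to
$\pi_t=\hat\pi_{Y_t}$. The loss of $u\in\cA(w)$ is
$\cL(u):=\bar hU(w)-\E[U(W_T)]$. Its misallocation, and its fees weighted by a
bounded continuous function $b$ on $[0,T]\times(0,\infty)\times E$, are
\begin{align*}
  \cM(u)&:=\E\Bigl[\int_0^TW_t^\gamma h_{Y_t}(t)\ell(\pi_t,Y_t)\rd t\Bigr],\\
  \cK(u;b)&:=\E\Bigl[\sum_nb\bigl(\tau_n,W^{(n)}/w,Y_{\tau_n}\bigr)
     \bigl(W^{(n)}\bigr)^{\gamma-1}h_{Y_{\tau_n}}(\tau_n)K_n\Bigr].
\end{align*}

\begin{lemma}\label{lem:loss}
For every $u\in\cA(w)$,
\begin{equation}\label{eq:loss}
  \cL(u)=\cM(u)+\E\Bigl[\sum_nh_{Y_{\tau_n}}(\tau_n)
  \bigl(U(W^{(n)})-U(W^{(n)}-K_n)\bigr)\Bigr]\ \ge\ \cM(u)+\cK(u;1).
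\end{equation}
For every $\F$-progressive $\Pi$-valued $\pi$, the process $X_t^\gamma h_{Y_t}(t)$ is a
supermartingale and
\begin{equation}\label{eq:nofee}
  \E[X_T^\gamma]=\bar h-\gamma\,\E\Bigl[\int_0^TX_t^\gamma h_{Y_t}(t)\ell(\pi_t,Y_t)\rd t\Bigr].
\end{equation}
In particular, $\bar hU(w)$ is the value for an investor who observes $Y$.
\end{lemma}

\begin{proof}
By It\^o's formula and the equation for $h$, the process $h_{Y_t}(t)U(W_t)$ has drift
$-W_t^\gamma h_{Y_t}(t)\ell(\pi_t,Y_t)$ between purchases. The $n$-th purchase lowers it
by the $n$-th summand in \eqref{eq:loss}. The local martingale part is a martingale by
$0\le W\le wX$ and \eqref{eq:moments}. This gives the identity in \eqref{eq:loss}, and
the inequality follows from concavity of $U$. The same computation without fees
gives the remaining claims.
\end{proof}

\begin{lemma}\label{lem:conv}
Suppose that $u_w\in\cA(w)$ and $\cM(u_w)+\cK(u_w;1)=o(w^\gamma)$ along a sequence
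$w\to\infty$. Then $\sup_t|W_t/w-X^*_t|\to0$ in probability.
\end{lemma}

\begin{proof}
Since $W^{(n)}\le w\sup_tX_t$, we have
\begin{equation}\label{eq:totalfee}
  \cK(u_w;1)\ge C^{-1}w^{\gamma-1}\,\E\Bigl[\bigl(\sup\nolimits_tX_t\bigr)^{\gamma-1}\sum_nK_n\Bigr].
\end{equation}
The variables $\sup X$ and $1/\inf X$ are tight by \eqref{eq:moments}. Hence
$\sum_nK_n/w\to0$ and, by \eqref{eq:wealth}, $\sup_t|W_t/w-X_t|\to0$ in probability.
Now $\cM(u_w)=o(w^\gamma)$ and \eqref{eq:ell} give
$\int_0^T(\pi_t-\hat\pi_{Y_t})^2\rd t\to0$ in probability, and therefore in $L^1$.
Doob's inequality yields $\sup_t|\log X_t-\log X_t^*|\to0$ in probability.
\end{proof}

\section{The Inspection Problem}\label{sec:inspection}

On the time scale $w^{-1/2}$, wealth hardly moves and prices reveal almost nothing.
An investor who is confident that the regime is $i$ then only has to notice when it
ends. This section studies that task in isolation. The proofs of the two results
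which evaluate its cost are deferred to Appendix~\ref{app}.

\subsection{Inspection Rules and their Long-Run Cost}

Fix $i\in E$, weights $c=(c_j)_{j\ne i}$ with $c_j\ge0$ and $|c|:=\sum_jc_j$, and a fee
function $k$ on $\cQ$ which is a positive multiple of some $K(t,\cdot)$.

\begin{definition}\label{def:rule}
An inspection rule on $[0,A]$ prescribes, as a Borel function of the opinions
obtained so far, whether there is a further action, its date, and its type. Dates
are non-decreasing. An action is either a purchase of some quality $q\in\cQ$ at the
fee $k(q)$, or an alarm, which ends the rule. The total fee $F$ has to be bounded by
a constant. The date of the alarm is $D$, with $D=\infty$ if there is none.
\end{definition}

Under $\P_i$, all opinions are drawn in regime $i$. Under $\P_{j,s}$, they are drawn in
regime $i$ before date $s$ and in regime $j$ from date $s$ on. The cost of a rule is
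\begin{equation}\label{eq:cost}
  \E_i[F]+|c|A^2\,\P_i[D\le A]+\sum_{j\ne i}c_j\int_0^A\E_{j,s}\bigl[(D\wedge A-s)^+\bigr]\rd s ,
\end{equation}
and $\Gamma(A)=\Gamma_i(A;k,c)$ is its infimum over all rules. The three terms account
for fees, false alarms and detection delay. By conditioning, independent
randomization does not lower the infimum. The rule without any action costs
$|c|A^2/2$. Clearly $\Gamma_i$ is non-decreasing in $k$ and $c$, and
\begin{equation}\label{eq:scaling}
  \Gamma_i(A;k,c)=\Gamma_i(1;k,A^2c),\qquad \Gamma_i(A;rk,rc)=r\,\Gamma_i(A;k,c),\quad r>0 .
\end{equation}

Rules will be joined by a truncated one-sided sequential probability ratio test.
The densities $f_j^{q_0}$ are distinct translates of each other, so we can fix
$\rho\in(0,1)$ with $\int(f_j^{q_0}f_l^{q_0})^{1/2}\le\rho$ for all $j\ne l$. Given
$\eta\in(0,\frac12]$ and an integer $m$, the \emph{test of $i$} buys up to $m$ opinions of
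quality $q_0$, one after another at the same date. It stops, \emph{accepts} and
returns $i$ as soon as the likelihood of $i$ is positive and at least $1/\eta$ times
the sum of the other likelihoods. If this does not happen within $m$ opinions, it
returns a regime of maximal likelihood.

\begin{lemma}\label{lem:test}
The test of $i$ has the following properties.
\begin{enumerate}[label=\roman*)]
\item In a regime $j\ne i$, it accepts with probability at most $\eta$.
\item In regime $i$, it fails to accept with probability at most
$N^{3/2}\eta^{-1/2}\rho^m$. It then buys at most $C\log(1/\eta)$ opinions in
(unconditional) expectation, where $C$ depends only on $N$ and $\rho$.
\item In any regime, the probability that it fails to accept and returns a wrong
regime is at most $N\rho^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L^j_n$ be the likelihood ratio of $j$ against $i$ after $n$ opinions. In regime $j$,
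acceptance at step $n$ has probability
$\E_i[L^j_n;\text{acceptance at }n]\le\eta\,\P_i[\text{acceptance at }n]$, which
gives i). As $\E_i[(L_n^j)^{1/2}]\le\rho^n$, the probability in regime $i$ of no acceptance
within $n\le m$ steps is at most
$\sum_{j\ne i}\P_i[L^j_n>\eta/N]\le N^{3/2}\eta^{-1/2}\rho^n$. Summing the minimum of this
bound and one over $n$ gives ii). Likewise, after $m$ opinions a given wrong regime is
at least as likely as the true one with probability at most $\rho^m$, which gives iii).
\end{proof}

\begin{proposition}\label{prop:limit}
The limit $\Lambda_i(k,c):=\lim_{A\to\infty}\Gamma_i(A;k,c)/A$ exists. With $C$ depending only
on $N$ and $\rho$,
\begin{equation}\label{eq:approx}
  0\le\Lambda_i(k,c)-\frac{\Gamma_i(A;k,c)}A\le C\,\frac{k(q_0)\log A+|c|}A,\qquad A\ge2 .
\end{equation}
Moreover, $\Lambda_i(\beta k,xc)=\sqrt{\beta x}\,\Lambda_i(k,c)$ for all $\beta,x>0$.
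\end{proposition}

\begin{proof}
Step 1. Superadditivity. Consider a rule on $[0,A+A']$. Its actions up to date $A$ form
a rule on $[0,A]$. Given a history without alarm up to $A$, its later actions form a
rule with horizon $A'$. For $s>A$, this history has the same law under $\P_{j,s}$ as
under $\P_i$. The cost is therefore at least
\[
  \Gamma(A)+|c|A'^2\,\P_i[D\le A]+\Gamma(A')\,\P_i[D>A]\ \ge\ \Gamma(A)+\Gamma(A').
\]
As $\Gamma\ge0$, Fekete's lemma shows that $\Gamma(A)/A$ converges to its supremum.

Step 2. Concatenation. Take a rule $\cR$ on $[0,A]$, with fee $F$ and alarm date $D$, and
let $\eta=A^{-2}$. In each of $n$ successive periods of length $A$, run a fresh copy of
$\cR$. If this copy raises its alarm, run the test of $i$ instead and then wait for the
end of the period. At the end of every period, run the test of $i$ again. Raise the
actual alarm when a test first fails to accept.

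By Lemma~\ref{lem:test}, the expected fee under $\P_i$ is at most
$n(\E_i[F]+Ck(q_0)\log A)$, and the false alarm probability vanishes as $m\to\infty$.
A change to $j$ at date $s$ of a period is detected with expected delay at most
\[
  \E_{j,s}\bigl[(D\wedge A-s)^+\bigr]+A\,\P_i[D\le A]+A\eta+\frac{A\eta}{1-\eta}.
\]
The second term covers an alarm of $\cR$ before $s$, the third an acceptance following
an alarm of $\cR$ after $s$, and the fourth all acceptances at the ends of periods.
Integration shows that $\Gamma(nA)/n$ exceeds the cost of $\cR$ by at most
$Ck(q_0)\log A+3|c|$. Letting $n\to\infty$ and minimizing over $\cR$ proves
\eqref{eq:approx}. The last claim follows from \eqref{eq:scaling}.
\end{proof}

The data relevant for the investment problem are
\begin{equation}\label{eq:Lambda}
  c^i_j(t):=\lambda_{ij}\,\ell_{ij}\,\frac{h_j(t)}{h_i(t)},\qquad
  \Lambda_i(t):=\Lambda_i\bigl(K(t,\cdot),c^i(t)\bigr).
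\end{equation}
We note that $\Gamma_i(A;\beta K(t,\cdot),xc^i(t))$ is continuous in
$(t,\beta,x)\in[0,T]\times(0,\infty)^2$. Indeed, a purchase with a fee above $|c|A^2$ can be
replaced by an alarm without increasing \eqref{eq:cost}. Locally in $(t,\beta,x)$, only a
compact set of qualities thus matters. On this set, a small change of $(t,\beta,x)$
multiplies all fees and weights by factors uniformly close to one. By
\eqref{eq:approx}, $\Lambda_i(t)$ is continuous as well.

\subsection{On the Choice of Quality Levels}

Let $H_j(q):=1-\int(f_i^qf_j^q)^{1/2}$ be the squared Hellinger distance between regimes
$i$ and $j$ at quality $q$. A \emph{design} is a non-zero, finitely supported measure $a$
on $\cQ$, which we interpret as a list of purchase frequencies. Set
\[
  \Theta_i(k,c)^2:=\inf_a\ \Bigl(\int k\,\rd a\Bigr)\sum_{j:\,c_j>0}\frac{c_j}{\int H_j\,\rd a}.
\]
Under the normalization $\int k\,\rd a=1$ this is a convex program. By Carath\'eodory's
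theorem, designs with at most $N$ quality levels suffice.

\begin{theorem}\label{th:design}
It holds that
\[
  \frac1{\sqrt2}\,\Theta_i(k,c)\le\Lambda_i(k,c)\le23\sqrt{\log N}\;\Theta_i(k,c).
\]
In particular, $\Lambda_i(k,c)>0$ if and only if $c\ne0$.
\end{theorem}

For two regimes, $\Theta_i^2=c_j\inf_qk(q)/H_j(q)$. Up to an absolute factor, quality levels
should then be ranked by their fee per unit of squared Hellinger distance. If there
is only one quality level, the constant can be evaluated.

\begin{proposition}\label{prop:closed}
Let $E=\{i,j\}$, $\cQ=\{q\}$ and $\phi>0$. If $L_n$ is the likelihood ratio of $j$ against
$i$ for $n$ opinions, then
\[
  \Lambda_i(k,c)^2=2c_jk(q)\exp\Bigl(\sum_{n=1}^\infty\frac1n
  \Bigl(1-\E_i\bigl[\bigl((1-L_n)^+\bigr)^2\bigr]\Bigr)\Bigr).
\]
\end{proposition}

For standard normal noise with distribution function $\Phi$, and
$d=q|\mu_i-\mu_j|/(1-q)$, the $n$-th term of the series is
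$\frac1n\bigl[3\Phi(-\frac12d\sqrt n)-e^{nd^2}\Phi(-\frac32d\sqrt n)\bigr]$.

\section{A Lower Bound on the Loss}\label{sec:lower}

We now show that, on a short time interval, any strategy loses at least as much as
the best inspection rule. Throughout this section,
$b:[0,T]\times(0,\infty)\times E\to[\frac12,2]$ is continuous. Allowing for this weight will
later identify the flow of fees. For $A>0$, put
\[
  \Delta:=\frac A{\sqrt w},\qquad
  \Psi(t,x,i):=x^{\gamma-1}h_i(t)\,\Gamma_i\bigl(A;b(t,x,i)K(t,\cdot),xc^i(t)\bigr).
\]
Let $\Xi_t\ge0$ be the contribution of the block $(t,t+\Delta]$ to the random variable
whose expectation defines $\cM(u)+\cK(u;b)$.

\begin{lemma}\label{lem:block}
Fix $A>0$ and $R>1$. There are numbers $\varepsilon_w\to0$ such that, for all
$u\in\cA(w)$ and $t\le T-\Delta$,
\[
  \E[\Xi_t\,|\,\cG_t]\ge w^{\gamma-1}\bigl(\Psi(t,W_t/w,Y_t)-\varepsilon_w\bigr)
  \quad\text{on }\{1/R\le W_t/w\le R\}.
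\]
\end{lemma}

\begin{proof}
We condition on $\cG_t$ and write
\[
  i=Y_t,\quad x=W_t/w,\quad k=b(t,x,i)K(t,\cdot),\quad c=xc^i(t),\quad
  \nu=(wx)^{\gamma-1}h_i(t).
\]
Let $\eta\in(0,1)$. Constants may depend on $A$ and $R$. The symbol $o_\eta$ denotes
quantities with a deterministic bound, uniform in $u,t,x$, which vanishes when first
$w\to\infty$ and then $\eta\to0$. We identify the time $t+s/\sqrt w$ with the date
$s\in[0,A]$.

Step 1. Removing the information in prices. On the block, let
$\tilde B=\int_t^\cdot\rd S/(\sigma S)$ and define an equivalent measure $\tilde\P$ by
\[
  \frac{\rd\P}{\rd\tilde\P}=\exp\Bigl(\int_t^{t+\Delta}\frac{\mu_{Y_r}}\sigma\rd\tilde B_r
  -\frac12\int_t^{t+\Delta}\frac{\mu_{Y_r}^2}{\sigma^2}\rd r\Bigr).
\]
Under $\tilde\P$, the process $\tilde B$ is a Brownian motion independent of $Y$ and the
unused noise, whose laws are unchanged. Let $\Omega_\eta$ be the event that $|\tilde B|$
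and $|\int_t^\cdot\pi\,\rd\tilde B|$ stay below $\eta$ on the block. By Doob's inequality,
\begin{equation}\label{eq:good}
  \tilde\P[\Omega_\eta^c\,|\,Y]\le C\Delta/\eta^2 .
\end{equation}
On $\Omega_\eta$ we have $X_r/X_t=1+o_\eta$ throughout the block. If in addition $Y$ jumps at
most once, then $\rd\P/\rd\tilde\P=1+o_\eta$, because the stochastic integral is a linear
combination of two increments of $\tilde B$.

Step 2. Extracting an inspection rule. Follow the purchases of $u$, but raise an alarm
as soon as one of the following occurs.
\begin{enumerate}[label=(\alph*)]
\item The strategy is about to make a purchase which takes the fees actually paid
in the block above $1/\eta$. The rule does not make this purchase.
\item The time spent in the block with $|\pi_r-\hat\pi_i|>\eta$ reaches $\eta\Delta$.
\end{enumerate}
The qualities bought by the rule lie in a compact set depending only on $\eta$. For
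these, $K(r,q)=(1+o_\eta)K(t,q)$ on the block. In particular, the total fee $F$ of the
rule, computed with $k$, is at most $3/\eta$ for large $w$. For each path of $\tilde B$ we
have obtained an inspection rule. Under $\tilde\P$, the path of $\tilde B$ is an
independent randomization. The rule has the law $\P_i$ given that $Y$ does not jump,
and the law $\P_{j,s}$ given that its only jump is to $j$ at date $s$. Its cost
\eqref{eq:cost} is at least $\Gamma_i(A;k,c)$. On $\Omega_\eta$, wealth equals $wx(1+o_\eta)$ up to
the alarm, including the moment just before the purchase in (a).

Step 3. Pathwise estimates on $\Omega_\eta$. Suppose first that $Y$ does not jump. The fee
part of $\Xi_t$ is at least
\[
  (1-o_\eta)\,\nu\max\Bigl\{F,\frac1{2\eta}\ind_{\{\text{alarm (a)}\}}\Bigr\}
  \ge\frac{1-o_\eta}{1+2\eta|c|A^2}\,\nu\bigl(F+|c|A^2\ind_{\{\text{alarm (a)}\}}\bigr).
\]
If alarm (b) occurs, \eqref{eq:ell} shows that the misallocation part is at least
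$C^{-1}\nu w\Delta\eta^3$. This exceeds $\nu|c|A^2$ for large $w$, since $w\Delta\to\infty$. Hence
\begin{equation}\label{eq:nojump}
  \Xi_t\ge(1-o_\eta)\,\nu\bigl(F+|c|A^2\ind_{\{D\le A\}}\bigr).
\end{equation}
Suppose next that the only jump is to $j$ at date $s$. Before the alarm we have
$\ell(\pi_r,j)\ge\ell_{ij}-C\eta$ outside a set of times of measure at most $\eta\Delta$. Thus
\begin{equation}\label{eq:onejump}
  \Xi_t\ge\nu\sqrt w\,\Bigl(x\,\ell_{ij}\frac{h_j(t)}{h_i(t)}(D\wedge A-s)^+-o_\eta\Bigr).
\end{equation}

Step 4. Conclusion. The chain does not jump with probability $1-O(\Delta)$. It makes a
single jump, to $j$ and at a date in $\rd s$, with probability
$(1-O(\Delta))\lambda_{ij}w^{-1/2}\rd s$. We integrate \eqref{eq:nojump} and
\eqref{eq:onejump} over $\Omega_\eta$, using Step 1 to pass to $\tilde\P$. The random variables
in \eqref{eq:cost} are bounded by $C/\eta$, so by \eqref{eq:good} the restriction to
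$\Omega_\eta$ lowers the cost by at most $C\Delta/\eta^3$. Therefore
\[
  \E[\Xi_t\,|\,\cG_t]\ge\nu\bigl((1-o_\eta)\Gamma_i(A;k,c)-o_\eta\bigr).
\]
Since $\Gamma_i(A;k,c)$ is bounded and $\eta$ is arbitrary, the claim follows.
\end{proof}

For bounded continuous $\psi$ on $[0,T]\times(0,\infty)\times E$, define
\begin{equation}\label{eq:Cstar}
  \fm[\psi]:=\E\Bigl[\int_0^T\psi(t,X_t^*,Y_t)\,(X_t^*)^{\gamma-1/2}h_{Y_t}(t)\Lambda_{Y_t}(t)\,\rd t\Bigr],
  \qquad C_*:=\fm[1].
\end{equation}

\begin{proposition}\label{prop:lower}
Every family $u_w\in\cA(w)$ satisfies
\[
  \liminf_{w\to\infty}w^{1/2-\gamma}\bigl(\cM(u_w)+\cK(u_w;b)\bigr)\ge\fm[\sqrt b].
\]
\end{proposition}

\begin{proof}
We may pass to a sequence along which the expression converges to a finite lower
limit. As $b\ge\frac12$, Lemma~\ref{lem:conv} applies. Summing Lemma~\ref{lem:block} over
the times $t_l=l\Delta\le T-\Delta$ bounds the expression from below by
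\[
  \frac1A\,\E\Bigl[\sum_l\Delta\,\Psi(t_l,W_{t_l}/w,Y_{t_l})\,\ind_{\{1/R<W_{t_l}/w<R\}}\Bigr]-o(1).
\]
If $t_l\to t$, then $(W_{t_l}/w,Y_{t_l})\to(X_t^*,Y_t)$ in probability. The integrand is
non-negative and lower semi-continuous. Fatou's lemma, followed by $R\to\infty$, gives the
lower bound $\E[\int_0^T\Psi(t,X_t^*,Y_t)\rd t]/A$. By Proposition~\ref{prop:limit},
$\Psi(t,x,i)/A$ tends to $x^{\gamma-1/2}h_i(t)\sqrt{b(t,x,i)}\,\Lambda_i(t)$ as $A\to\infty$. Another
application of Fatou's lemma completes the proof.
\end{proof}

\section{Asymptotically Optimal Strategies and the Square-Root Law}\label{sec:optimal}

It remains to attain the lower bound. The investor keeps a guess $\hat Y$ of the
regime, holds the corresponding Merton portfolio, and monitors her guess by inspection
rules. Confirmation tests prevent errors from accumulating.

\subsection{Construction of the Strategies}

Fix $A\ge2$. In this subsection, constants $C$ depend neither on $A$ nor on $w$, and
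estimates hold for all $w$ above a threshold depending on $A$.

For $(t,x)\in[0,T]\times[A^{-2},A^2]$ and $i\in E$, choose a rule $\cR(t,x,i)$ on $[0,A]$ whose
cost for the data $(K(t,\cdot),xc^i(t))$ is within $1$ of the infimum. A fixed rule makes
boundedly many purchases from a compact set of qualities, so its cost is continuous in
$(t,x)$. The infimum is continuous too. By compactness, we may take $\cR$ to be Borel with
finitely many values. For $x\notin[A^{-2},A^2]$, let $\cR(t,x,i)$ be the rule without any
action; in this case $A^2\le x+1/x$. By Proposition~\ref{prop:limit}, in both cases
\begin{equation}\label{eq:rulecost}
  \text{cost of }\cR(t,x,i)\le A\sqrt x\,\Lambda_i(t)+C(1+x^2).
\end{equation}

Let $\Delta=A/\sqrt w$ and $t_l=l\Delta$. All tests use $\eta=A^{-2}$ and
$m=\lceil\log w/\log(1/\rho)\rceil$, so that $\rho^m\le1/w$. Ignoring solvency for the moment,
the investor holds $\pi_t=\hat\pi_{\hat Y_t}$ and proceeds as follows.
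\begin{enumerate}[label=\arabic*.]
\item At time zero she buys $m$ opinions of quality $q_0$ and lets $\hat Y_0$ be a regime of
maximal likelihood.
\item In the block starting at $t_l$ she runs $\cR(t_l,X_{t_l},\hat Y_{t_l})$, with date $s$
corresponding to time $t_l+s/\sqrt w$. If it raises an alarm, she tests her guess,
replaces it by the regime returned, and waits for the end of the block.
\item At time $t_{l+1}$ she tests her current guess. The regime returned is
$\hat Y_{t_{l+1}}$.
\end{enumerate}
The last block is cut off at $T$, which can only lower its cost. To obtain a strategy
$u_w^A\in\cA(w)$, we let her stop buying and set $\pi=0$ as soon as the next purchase would
take $\sum_nK_n/X_{\tau_n}$ above $w/2$. Note that prices are never used to estimate the regime.

\begin{proposition}\label{prop:upper}
It holds that $\limsup_{w\to\infty}w^{1/2-\gamma}\cL(u_w^A)\le C_*+C(\log A)/A$.
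\end{proposition}

\begin{proof}
All processes other than $W$ refer to the procedure without the solvency modification.

Step 1. Reduction to an additive cost. The fees in one block are at most $C\log w$.
Hence, on $\{\inf X\ge w^{-1/4}\}$, the sum $J:=\sum_nK_n/X_{\tau_n}$ is at most
$Cw^{3/4}\log w$. On this event the modification is inactive and
\[
  U(W_T)=X_T^\gamma U(w-J)\ge X_T^\gamma\bigl(U(w)-(1+o(1))w^{\gamma-1}J\bigr).
\]
By \eqref{eq:moments}, $\E[X_T^\gamma;\inf X<w^{-1/4}]=O(1/w)$. Lemma~\ref{lem:loss} gives
$\E[X_T^\gamma\,|\,\cF_{\tau_n}]\le X_{\tau_n}^\gamma h_{Y_{\tau_n}}(\tau_n)$. Together with
\eqref{eq:nofee}, we obtain
\begin{equation}\label{eq:additive}
  w^{1-\gamma}\cL(u_w^A)\le(1+o(1))\,\E\Bigl[w\int_0^TX_t^\gamma h_{Y_t}(t)\ell(\pi_t,Y_t)\rd t
  +\sum_nX_{\tau_n}^{\gamma-1}h_{Y_{\tau_n}}(\tau_n)K_n\Bigr]+C .
\end{equation}
The initial purchases contribute at most $C\log w$. Let $\Sigma_l$ be the contribution of
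the $l$-th block to the expression inside the expectation.

Step 2. The cost of one block. Let $\cG^l$ be generated by $(Y,B)$ up to $t=t_l$ and the
noise used before the rule of the block is started. We condition on $\cG^l$, under which
the unused noise is again fresh, and write $x=X_t$ and $i=Y_t$. The purchases and guesses
in the block are $\cF_t\vee\sigma(Y)$-measurable. By \eqref{eq:moments} and uniform continuity,
we may therefore freeze $X$, $h$ and $K$ at time $t$ at the price of a factor $1+o(1)$. The
frozen cost never exceeds
\begin{equation}\label{eq:crude}
  \Upsilon(x):=C\bigl(A\sqrt w\,x^\gamma+x^{\gamma-1}\log w\bigr).
\end{equation}
Suppose that $\hat Y_t=i$. Let $F$ and $D$ belong to $\cR(t,x,i)$, and measure costs in units
of $x^{\gamma-1}h_i(t)$. The event that $Y$ jumps at least twice, or that a test fails to accept
and returns a wrong regime, has probability at most $CA^2/w$. By \eqref{eq:crude}, it
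contributes $o(1)(1+x)$, and we discard it.

If $Y$ does not jump, there is no misallocation, and the expected fees are at most
$\E_i[F]+C\log A$ by Lemma~\ref{lem:test}. Fees on the event of one jump contribute at most
$C\Delta\log w=o(1)$. If this jump is to $j$ at date $s$, the guess can only be wrong by being
$i$ after date $s$. The expected length of the set of such dates is at most
\[
  \E_{j,s}\bigl[(D\wedge A-s)^+\bigr]+A\,\P_i[D\le A]+A\eta .
\]
A unit of length costs $\sqrt w\,x\,\ell_{ij}h_j(t)/h_i(t)$, and the jump has probability at
most $\lambda_{ij}w^{-1/2}\rd s$. Misallocation thus contributes at most the last two terms of
\eqref{eq:cost}, with $c=xc^i(t)$, plus $Cx$. Using \eqref{eq:rulecost}, and
\eqref{eq:crude} if the guess is wrong, we arrive at
\begin{equation}\label{eq:blockupper}
  \E[\Sigma_l\,|\,\cG^l]\le(1+o(1))A\,x^{\gamma-1/2}h_i(t)\Lambda_i(t)
  +Cx^{\gamma-1}(1+x^2)\log A+\Upsilon(x)\ind_{\{\hat Y_t\ne Y_t\}} .
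\end{equation}

Step 3. Wrong guesses are rare. If $\hat Y_{t_l}=Y_{t_l}$, the guess entering the test at
$t_{l+1}$ is wrong with conditional probability at most $C\Delta+N/w$. By
Lemma~\ref{lem:test},
\[
  \P\bigl[\hat Y_{t_{l+1}}\ne Y_{t_{l+1}}\,\big|\,\cG^l\bigr]
  \le\eta\,\ind_{\{\hat Y_{t_l}\ne Y_{t_l}\}}+C(\eta\Delta+1/w).
\]
For $r\in\{\gamma,\gamma-1\}$, put $e_l:=\E[X_{t_l}^r;\hat Y_{t_l}\ne Y_{t_l}]$. Then $e_0\le N/w$,
and \eqref{eq:moments} gives $e_{l+1}\le\frac12e_l+C(\eta\Delta+1/w)$. Hence
$e_l\le C/(A\sqrt w)$, so the last term of \eqref{eq:blockupper} has expectation at most $C$.

Step 4. Conclusion. After division by $\sqrt w=A/\Delta$, the expectation in
\eqref{eq:additive} is at most
\[
  (1+o(1))\sum_{t_l<T}\Delta\,\E\bigl[X_{t_l}^{\gamma-1/2}h_{Y_{t_l}}(t_l)\Lambda_{Y_{t_l}}(t_l)\bigr]
  +C\,\frac{\log A}A+o(1).
\]
This is bounded, so $\E[\int_0^TX_t^\gamma\ell(\pi_t,Y_t)\rd t]\to0$. As in
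Lemma~\ref{lem:conv}, it follows that $X\to X^*$ uniformly in probability. By
\eqref{eq:moments} and continuity of $h$ and $\Lambda_i$, the sum converges to $C_*$.
\end{proof}

\subsection{The Square-Root Law}

We call a family $u_w\in\cA(w)$ \emph{asymptotically optimal} if its expected utility is
$V(w)-o(w^{\gamma-1/2})$. The two bounds now combine to the main result.

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, with $C_*$ as in \eqref{eq:Cstar}, the following statements
hold as $w\to\infty$.
\begin{enumerate}[label=\roman*)]
\item The value function satisfies
\[
  V(w)=\bar hU(w)-\bigl(C_*+o(1)\bigr)w^{\gamma-1/2}
      =\bar h\,U\Bigl(w-\bigl(C_*/\bar h+o(1)\bigr)\sqrt w\Bigr).
\]
\item The family $u_w^{A(w)}$ is asymptotically optimal if $A(w)\to\infty$ sufficiently slowly.
\item For every asymptotically optimal family and every bounded continuous $\psi$,
\[
  w^{1/2-\gamma}\cM(u_w)\to\tfrac12C_*,\qquad w^{1/2-\gamma}\cK(u_w;\psi)\to\tfrac12\fm[\psi].
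\]
In particular, for continuous $\chi$ with compact support in $[0,T]\times(0,\infty)\times E$,
\[
  \frac1{\sqrt w}\,\E\Bigl[\sum_n\chi\bigl(\tau_n,W^{(n)}/w,Y_{\tau_n}\bigr)K_n\Bigr]\to
  \E\Bigl[\int_0^T\chi(t,X_t^*,Y_t)\,\tfrac12\Lambda_{Y_t}(t)\sqrt{X_t^*}\,\rd t\Bigr].
\]
\end{enumerate}
Moreover, $C_*>0$ if and only if there are $i\ne j$ with $\P[Y_T=i]>0$, $\lambda_{ij}>0$ and
$\hat\pi_i\ne\hat\pi_j$.
\end{theorem}

\begin{proof}
Step 1. The value. By \eqref{eq:loss} and Proposition~\ref{prop:lower} with $b=1$, every
family satisfies $\liminf w^{1/2-\gamma}\cL(u_w)\ge C_*$. Proposition~\ref{prop:upper} and a
diagonal argument over integers $A$ give the matching upper bound and ii). The second
expression in i) follows by Taylor expansion of $U$.

Step 2. The fees. For an asymptotically optimal family, \eqref{eq:loss} and
Proposition~\ref{prop:lower} show that $w^{1/2-\gamma}(\cM(u_w)+\cK(u_w;1))\to C_*$. Apply
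Proposition~\ref{prop:lower} to $b=1+\varepsilon\psi$ with $|\varepsilon|$ small and subtract. This gives
\[
  \liminf_{w\to\infty}\ \varepsilon\,w^{1/2-\gamma}\cK(u_w;\psi)\ge\fm\bigl[\sqrt{1+\varepsilon\psi}-1\bigr]
  =\tfrac\varepsilon2\,\fm[\psi]+O(\varepsilon^2).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ from either side proves the convergence of
$\cK$. The choice $\psi=1$ yields the limit of $\cM$, and the choice
$\psi(t,x,i)=\chi(t,x,i)x^{1-\gamma}/h_i(t)$ yields the last limit in iii).

Step 3. Positivity. By Theorem~\ref{th:design}, $\Lambda_i(t)>0$ if and only if
$\lambda_{ij}\ell_{ij}>0$ for some $j\ne i$. Furthermore, $\ell_{ij}>0$ if and only if
$\hat\pi_i\ne\hat\pi_j$, and $\P[Y_t=i]$ is either positive for all $t>0$ or identically zero.
\end{proof}

\begin{remark}
Since $W/w\to X^*$ by Lemma~\ref{lem:conv}, the last limit in iii) is the precise form of
\eqref{eq:intro}. Once the $\Lambda_i$ are known, $C_*$ is obtained from a linear system. With
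$\beta=\gamma-\frac12$, the Feynman--Kac formula gives $C_*=\sum_ip_iy_i(0)$, where
\[
  y_i'+\sum_j\lambda_{ij}y_j+\bigl(\beta\hat\pi_i\mu_i+\tfrac12\beta(\beta-1)\sigma^2\hat\pi_i^2\bigr)y_i
  +h_i\Lambda_i=0,\qquad y_i(T)=0 .
\]
\end{remark}

\subsection{Comparison with Deterministic Schedules}

Let $V^{\mathrm{det}}(w)$ be the supremum of expected utility over those $u\in\cA(w)$ whose
purchase times and quality levels are deterministic. The portfolio may still use all
observations. The next result shows that this restriction changes the order of the
loss. We write $\mathrm{KL}$ for relative entropy.

\begin{theorem}\label{th:det}
Suppose that $C_*>0$ and that $\mathrm{KL}(f_j^q\|f_i^q)\le C_0K(t,q)$ for a constant $C_0$ and
all $i,j,t,q$. Then there is $C>0$ such that, for large $w$,
\[
  C^{-1}w^{\gamma-1}\sqrt{w\log w}\le\bar hU(w)-V^{\mathrm{det}}(w)\le Cw^{\gamma-1}\sqrt{w\log w}.
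\]
\end{theorem}

For Gaussian noise, the entropy condition says that the fee is at least proportional
to the precision $q^2/(1-q)^2$.

\begin{proof}
Put $\Delta=\sqrt{(\log w)/w}$, so that the asserted order is $w^\gamma\Delta$.

Step 1. The upper bound. At each time $l\Delta<T$, buy $m=\lceil\log w/\log(1/\rho)\rceil$ opinions
of quality $q_0$ and let $\hat Y$ be a regime of maximal likelihood for these opinions. The
total fee is a constant $\bar F\le Cw\Delta$. Keep the outstanding fees in cash and invest the
fraction $\hat\pi_{\hat Y}$ of the remaining wealth. This is admissible because $\Pi$ is an
interval containing zero. We have $W_T=(w-\bar F)X_T$, where $X$ belongs to
$\hat\pi_{\hat Y}$. Since $\P[\hat Y_t\ne Y_t]\le C\Delta$ and $\hat Y$ depends only on $Y$ and the
noise, \eqref{eq:moments} and \eqref{eq:nofee} give $\E[X_T^\gamma]\ge\bar h-C\Delta$. The loss is
therefore at most $Cw^\gamma\Delta$.

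Step 2. Blocks with little information. Suppose that deterministic schedules have loss
at most $\delta w^\gamma\Delta$ along a sequence $w\to\infty$. We show that $\delta>0$ cannot be
arbitrarily small; the constants below do not depend on $\delta$. By \eqref{eq:loss},
\eqref{eq:totalfee} and \eqref{eq:moments}, the total fee is at most $C\delta w\Delta$. Hence at
least $T/(6\Delta)$ of the blocks $(l\Delta,(l+1)\Delta]\subset[T/2,T]$ carry fees of at most
$C\delta\log w$. Let $(t,t+\Delta]$ be such a block, and take $i,j$ as in the last sentence of
Theorem~\ref{th:main}. By Lemma~\ref{lem:conv}, for a suitable constant $R$ and large $w$, the
event $\{Y_t=i,\ W_t\ge w/R\}$ has probability at least $1/C$. We condition on $\cG_t$ on this
event.

Let $P_0$ be the law of the observations in the block given that $Y$ does not jump. Let
$P_s$ be their law given a single jump, to $j$ and at a time $s$ in the first half of the
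block. As the schedule is deterministic, the opinions and the price increments are
independent under both laws. Thus $\mathrm{KL}(P_s\|P_0)\le C\delta\log w+C\Delta$. For any event $G$,
the data processing inequality gives
$\mathrm{KL}(P_s\|P_0)\ge P_s[G]\log(1/P_0[G])-\log2$. For small $\delta$ and large $w$, it follows that
\begin{equation}\label{eq:dp}
  P_s[G]\ge\tfrac12\quad\Longrightarrow\quad P_0[G]\ge\Delta .
\end{equation}

Step 3. The lower bound. Fix a time $r$ in the second half of the block and let
$d=|\hat\pi_i-\hat\pi_j|/2$. For $n\in\{i,j\}$, set
$G_n:=\{W_r\ge W_t/2,\ |\pi_r-\hat\pi_n|\ge d\}$. For large $w$,
\[
  P_s[G_i\cup G_j]=P_s[W_r\ge W_t/2]\ge\tfrac34 .
\]
By \eqref{eq:dp}, either $P_0[G_i]\ge\Delta$, or $P_s[G_j]\ge\frac14$ for all $s$. The absence of a
jump has probability at least $\frac12$, and a jump as above has probability at least
$\lambda_{ij}\Delta/4$. In both cases \eqref{eq:ell} bounds the conditional expectation of
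$W_r^\gamma\ell(\pi_r,Y_r)$ from below by $w^\gamma\Delta/C$. Taking expectations, integrating over $r$
and summing over the blocks gives $\cM\ge w^\gamma\Delta/C$. For $\delta<1/C$, this contradicts
\eqref{eq:loss}.
\end{proof}

\appendix
\section{Proofs related to the Inspection Problem}\label{app}

Write $L^{j,q}=f_j^q/f_i^q$, with the value zero where $f_i^q=0$. Given a rule, let $\xi^j$
start at zero, grow at unit speed, and be multiplied by $L^{j,q}(Z)$ whenever an opinion
$Z$ of quality $q$ is bought. This is the Shiryaev--Roberts statistic \cite{Sh}. We have
$\xi^j_t=\int_0^tL^j(s,t)\rd s$, where $L^j(s,t)$ is the product of the ratios observed in
$[s,t]$. Since $\P_{j,s}[D>t]\ge\E_i[L^j(s,t);D>t]$, Fubini's theorem gives
\begin{equation}\label{eq:SR}
  \int_0^A\E_{j,s}\bigl[(D\wedge A-s)^+\bigr]\rd s\ge\E_i\Bigl[\int_0^{D\wedge A}\xi_t^j\,\rd t\Bigr].
\end{equation}
Equality holds if the rule raises an alarm as soon as it observes $f_i^q(Z)=0$.

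For upper bounds, consider a purchase plan without alarms whose fee is $\P_i$-integrable.
Add an alarm after any opinion with $f_i^q(Z)=0$ and after the $m$-th purchase. For the
plans below, which use finitely many quality levels, this is an inspection rule, and its
false alarm probability vanishes as $m\to\infty$. Consequently,
\begin{equation}\label{eq:plan}
  \Gamma(A)\le\E_i\Bigl[F+\int_0^A\sum_jc_j\xi_t^j\,\rd t\Bigr].
\end{equation}
For lower bounds we use a verification argument.

\begin{lemma}\label{lem:verif}
Let $v_j:[0,\infty)\to[0,\infty)$, $j\ne i$, be concave, non-decreasing and Lipschitz, with
$v_j(0)=0$ and $v_j(x)=o(x)$ as $x\to\infty$. Suppose that $v_j'(x)+c_jx\ge\omega_j\ge0$ for almost
every $x$, and that
\[
  \sum_j\bigl(v_j(x_j)-\E_i[v_j(x_jL^{j,q})]\bigr)\le k(q)\quad\text{for all }x_j\ge0,\ q\in\cQ .
\]
Then $\Lambda_i(k,c)\ge\omega:=\sum_j\omega_j$.
\end{lemma}

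\begin{proof}
We may assume $c\ne0$, since otherwise $\omega=0$. Add to the fees paid by date $t$ the quantity
$\sum_jv_j(\xi^j_t)+\int_0^t\sum_jc_j\xi^j_s\rd s-\omega t$. The sum starts at zero, does not
decrease between purchases, and does not decrease in conditional $\P_i$-expectation at a
purchase. The number of purchases is bounded, so its expectation at $D\wedge A$ is
non-negative. Similarly, $\E_i[L^{j,q}]\le1$ gives $\E_i[\xi^j_{D\wedge A}]\le A$. By Jensen's
inequality,
\[
  \E_i\Bigl[F+\int_0^{D\wedge A}\sum_jc_j\xi^j_t\rd t\Bigr]\ge\omega A-\omega A\,\P_i[D\le A]-\sum_jv_j(A).
\]
If $|c|A\ge\omega$, then \eqref{eq:cost} and \eqref{eq:SR} yield
$\Gamma(A)\ge\omega A-\sum_jv_j(A)$. Divide by $A$ and let $A\to\infty$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:design}.}
The case $c=0$ is trivial. Otherwise, let $j$ range over the indices with $c_j>0$, and
write $\Theta=\Theta_i(k,c)$. As $H_j\le1$, we have $\Theta^2\ge|c|\inf k>0$.

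Step 1. Duality. Let $I^*$ minimize $\sum_jc_j/I_j$ over the closed convex hull of the
vectors $(H_j(q)/k(q))_j$, $q\in\cQ$. This set is compact and contains a strictly positive
vector, so $I^*$ exists and is strictly positive. The minimum is $\Theta^2$. With
$z_j:=c_j/(\Theta I_j^*)^2$, the first-order condition and the definition of $I^*$ give
\begin{equation}\label{eq:dual}
  \sum_jz_jH_j(q)\le k(q),\quad q\in\cQ,\qquad\text{and}\qquad\sum_j\sqrt{c_jz_j}=\Theta .
\end{equation}

Step 2. The lower bound. Let $v_j(x)=\frac12z_jx/(x+b_j)$, where $b_j^2=z_j/(8c_j)$. The
inequality of arithmetic and geometric means gives
\[
  v_j'(x)+c_jx=c_j\Bigl(\frac{4b_j^3}{(x+b_j)^2}+(x+b_j)-b_j\Bigr)\ge2c_jb_j=\sqrt{c_jz_j/2}.
\]
For $\theta=x/(x+b_j)$ and $L\ge0$, a direct computation shows that
\[
  v_j(x)-v_j(xL)=\frac{z_j}2\,\theta(1-\theta)\Bigl[1-L+\frac{\theta(1-L)^2}{\theta L+1-\theta}\Bigr].
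\]
By Cauchy--Schwarz, $\theta(1-\theta)(1+\sqrt L)^2\le\theta L+1-\theta$. For $L=L^{j,q}$ we have
$\E_i[L]\le1$, and hence
\[
  v_j(x)-\E_i[v_j(xL)]\le\frac{z_j}2\,\E_i\bigl[1-L+(1-\sqrt L)^2\bigr]=z_jH_j(q).
\]
Lemma~\ref{lem:verif} and \eqref{eq:dual} give $\Lambda_i(k,c)\ge\Theta/\sqrt2$.

Step 3. A plan for a given design. Let $a$ be a design with $I_j:=\int H_j\rd a>0$ for all
$j$, and put $\kappa=\int k\,\rd a$. On an auxiliary clock $y\ge0$, take an independent Poisson
process of quality levels with intensity $\rd y\otimes a$, and attach an opinion to each point.
Let $\bar L^j(y',y)$ be the product of the likelihood ratios in $(y',y]$. For a level $M>0$, set
\[
  \bar\xi^j_y:=\int_0^y\bar L^j(y',y)\rd y',\qquad
  t(y):=\int_0^y\ind_{\{\sum_jc_j\bar\xi^j_{y'}\le M\}}\rd y',\qquad
  y_A:=\inf\{y:t(y)=A\}.
\]
The opinion at a point $y<y_A$ is bought at date $t(y)$. This date depends only on earlier
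opinions, so we have defined a randomized purchase plan. Whenever $t(y)$ is not a purchase
date, $\xi^j_{t(y)}=\int_0^y\bar L^j(y',y)\rd t(y')\le\bar\xi^j_y$. Thus $\sum_jc_j\xi^j_t\le M$ for
almost every date $t$ reached by the clock. We show next that $\E_i[y_A]<\infty$ for a suitable
$M$. Wald's identity and \eqref{eq:plan} then give
\begin{equation}\label{eq:clock}
  \Gamma(A)\le\kappa\,\E_i[y_A]+MA .
\end{equation}

Step 4. The upper bound. Let $r\in[\frac12,1)$ and $\varepsilon=1-r$. From
$L^r\le2\varepsilon\sqrt L+(1-2\varepsilon)L$ we get $\E_i[(L^{j,q})^r]\le1-2\varepsilon H_j(q)$, and therefore
$\E_i[\bar L^j(y',y)^r]\le e^{-2\varepsilon I_j(y-y')}$. Fix $j$ and write
$\bar\xi^j_y=\sum_{n\ge0}\zeta_n(y)$, where $\zeta_n$ is the part of the integral over
$y'\in[n/I_j,(n+1)/I_j]$. The process $\zeta_n$ vanishes before $n/I_j$ and is independent of the
past up to that time. By Jensen's inequality,
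\[
  \E_i[\zeta_n(y)^r]\le I_j^{-r}e^{-2\varepsilon(I_jy-n-1)^+},\qquad\text{so}\qquad
  \E_i\Bigl[\int_0^\infty\zeta_n(y)^r\rd y\Bigr]\le\frac{I_j^{-r-1}}\varepsilon .
\]
Subadditivity of $x\mapsto x^r$ now gives, for every bounded stopping time $\vartheta$ of the clock,
\[
  \E_i\Bigl[\int_0^\vartheta(\bar\xi^j_y)^r\rd y\Bigr]\le\frac{I_j^{-r-1}}\varepsilon\sum_{n\ge0}\P_i[\vartheta>n/I_j]
  \le\frac{I_j^{-r}}\varepsilon\bigl(\E_i[\vartheta]+1/I_j\bigr).
\]
Choose $M^r=\frac2\varepsilon\sum_j(c_j/I_j)^r$. If in addition $\vartheta\le y_A$, then
\[
  \E_i[\vartheta]\le A+M^{-r}\sum_jc_j^r\,\E_i\Bigl[\int_0^\vartheta(\bar\xi^j_y)^r\rd y\Bigr]
  \le A+\tfrac12\E_i[\vartheta]+\tfrac12\max_j1/I_j .
\]
Hence $\E_i[y_A]\le2A+\max_j1/I_j$, and \eqref{eq:clock} gives $\Lambda_i(k,c)\le2\kappa+M$. Multiplying
$a$ by a constant multiplies $\kappa$ and divides $M$ by that constant. Optimizing yields
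$\Lambda_i(k,c)^2\le8\kappa M$. Finally, take $1/r=1+1/n$ with $n=1+\log(N-1)$. By H\"older's inequality,
\[
  M\le(2n+2)^{1+1/n}(N-1)^{1/n}\sum_j\frac{c_j}{I_j}\le8e(n+1)\sum_j\frac{c_j}{I_j}
  \le24e\log N\sum_j\frac{c_j}{I_j}.
\]
We conclude by minimizing over $a$ and noting that $192e<23^2$.\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:closed}.}
Write $k=k(q)$ and $c=c_j$, and assume $c>0$. All expectations are taken under $\P_i$.
The sequence $\log L_n$ is a random walk, and both $\P[L_n\ge1]$ and $\E[L_n;L_n<1]$ are at most
$\rho^n$. Let $\tau_-$ and $\tau_+$ be the first $n\ge1$ with $L_n<1$ and $L_n\ge1$, respectively. Let
$\chi_-$ be the law of $L_{\tau_-}$ and $\chi_+$ the defective law of $L_{\tau_+}$. We use the
Wiener--Hopf factorization and the Spitzer--Baxter identities
\cite[Chapters XII and XVIII]{Fe}. With $*$ denoting multiplicative convolution, they state
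that the law of $L_1$ equals $\chi_++\chi_--\chi_+*\chi_-$ and that, for $r>0$,
\begin{equation}\label{eq:spitzer}
\begin{aligned}
  \E[\tau_-]&=\frac1{\P[\tau_+=\infty]}=\exp\Bigl(\sum_n\frac1n\P[L_n\ge1]\Bigr),\\
  a_r:=1-\E[L_{\tau_-}^r]&=\exp\Bigl(-\sum_n\frac1n\E[L_n^r;L_n<1]\Bigr).
\end{aligned}
\end{equation}
Define $b>0$ by $\frac12ca_2b^2=k\E[\tau_-]$ and put $\omega=cba_2/a_1$. Then
$\omega^2=2ck\E[\tau_-]a_2/a_1^2$, which by \eqref{eq:spitzer} is the asserted expression.

Step 1. The upper bound. Wait until $\xi^j$ reaches $b$, buy opinions until it falls below
$b$, and repeat. A cycle has expected length $ba_1$ and expected cost
$k\E[\tau_-]+\frac12ca_2b^2=\omega ba_1$. The renewal reward theorem and \eqref{eq:plan} give
$\Lambda_i(k,c)\le\omega$.

Step 2. The lower bound. Let $G(0)=0$ and $G'(x)=(\omega a_1-ca_2x)^+$. Then $G$ is concave and
non-decreasing, with maximum $G(b)=k\E[\tau_-]$. Let $P_n$ be a product of $n$ independent
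copies of $L_{\tau_-}$ and set
\[
  v(x):=\sum_{n\ge0}\E[G(xP_n)].
\]
Since $\sum_{n\ge0}\E[P_n^r]=1/a_r$, the function $v$ is concave, non-decreasing and Lipschitz,
and $v(x)\le\omega x$. Dominated convergence gives $v(x)=o(x)$. Moreover,
\[
  v'(x)\ge\sum_{n\ge0}\E\bigl[P_n(\omega a_1-ca_2xP_n)\bigr]=\omega-cx .
\]
By construction, $v(x)-\int v(xy)\chi_-(\rd y)=G(x)$. We integrate $y\mapsto v(xy)$ against the
factorization. All integrals are finite because $\int y\,\chi_\pm(\rd y)\le1$. As $\chi_+$ is
carried by $[1,\infty)$,
\[
  v(x)-\E[v(xL_1)]=G(x)-\int G(xy)\chi_+(\rd y)\le G(x)\,\P[\tau_+=\infty]\le k .
\]
Lemma~\ref{lem:verif} yields $\Lambda_i(k,c)\ge\omega$.\hfill$\square$

\end{document}
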